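# Every positive invariant measure is an optimal exploration measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret lower bound of Boone and Maillard attaches two objects to a communicating Markov decision process (MDP): a closed set of optimal pairs, and an optimal exploration measure that is invariant in the corresponding minor. We ask which sets and measures arise in this way. We prove that, for every kernel, every closed set and every positive invariant measure of its minor are obtained from some reward function. This holds for Bernoulli and Gaussian rewards, whether the kernel is known, unknown, or known to lie in a closed convex set. The proof uses a fixed point theorem, and we explain why. For a known kernel and Gaussian rewards, the solutions are given exactly by the symmetric Nash equilibria of a game between policies, and every symmetric two-player game occurs. In particular, finding a reward for which uniform exploration is optimal is PPAD-complete on a family of MDPs whose lower bound is a small convex program. Finally, a controller that never reads the rewards can pass for an asymptotically optimal learner, whenever such learners exist.

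## 1 Introduction

This paper studies the instance dependent regret lower bound of average reward MDPs in the reverse direction. We start from a way of exploring, and look for the environments in which it is the best one.

**Optimal exploration in MDPs.** Boone and Maillard (2025) prove that every consistent learner on a communicating MDP $M$ has regret at least $K(M)\log T+o(\log T)$. The constant $K(M)$ is the value of an optimization problem. Its solutions, the **optimal exploration measures**, prescribe how many times each non-optimal pair should be played per unit of $\log T$.

Two features of their analysis do not mention the rewards. The optimal pairs form a **closed set**, and the exploration measure obeys the **navigation constraints** of the minor obtained by contracting that set. Are there other such restrictions? One might expect so, since an optimal measure should avoid waste and balance the information collected along each trajectory. For instance, is there a reward, in every MDP, for which picking actions uniformly at random is exactly the right way to explore?

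**Contribution.** We answer this question in four steps.

1. Apart from positivity, there is no other restriction (Theorem 1). Every closed set and every positive invariant measure of its minor are realized by some reward. The result covers the unstructured space of all communicating MDPs with Bernoulli rewards.
2. For a known kernel and Gaussian rewards, we find all the realizations (Theorem 5). Up to reward shaping, they are given by the symmetric equilibria of an explicit game, and $K(M)$ is the inverse of the equilibrium cost.
3. Every symmetric game arises from uniform exploration in some MDP (Theorem 7). Finding a realization is PPAD-complete on these instances, deciding uniqueness is coNP-hard, and there may be exponentially many isolated realizations.
4. These measures describe actual learners (Theorem 10). The visit counts of every asymptotically optimal learner approach them. Conversely, such a learner can be modified to follow any of them with high probability, by a rule that ignores the rewards.

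**Previous work on optimal exploration measures.** The lower bound goes back to Lai and Robbins (1985) for bandits, and to Agrawal et al. (1989), Burnetas and Katehakis (1997) and Graves and Lai (1997) under recurrence assumptions. Navigation constraints appear for deterministic MDPs in Tranos and Proutiere (2021). The general bound is due to Boone and Maillard (2025), and Boone (2025) gives a learner that attains it. All these works go from the model to the measure. In bandits, the measure has a closed form that can be inverted arm by arm. We know of no earlier converse in the presence of navigation constraints. The forward problem is often viewed as a zero-sum game (Degenne et al., 2020). The game found here is a different one, and is not zero-sum.

**Related work on inverse problems.** Inverse reinforcement learning looks for rewards under which a given *policy* is optimal (Ng and Russell, 2000). There, existence is trivial and the solutions form a polyhedron. With entropy regularization, they form a single shaping class (Cao et al., 2021). Inferring rewards from a learner was proposed by Russell (1998). It has been studied for specified algorithms by Jacq et al. (2019) and, in bandits, by Guo et al. (2022); Petriconi et al. (2026) recover the internal estimates of randomized bandit learners. Here no algorithm is specified, and the only hypothesis is asymptotic optimality. In spirit, Theorem 1 resembles the Sonnenschein–Mantel–Debreu theorem (see Debreu, 1974), by which rational consumers can produce essentially any aggregate excess demand.

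**Outline of the paper.** Section 2 fixes the setting and Section 3 gives the ideas. Section 4 proves the realization theorem. Section 5 derives the game, Section 6 proves its universality, and Section 7 works out two examples. Section 8 turns to learners, with proofs in Appendix A.

## 2 Preliminaries: Models, minors and profiles

**General notations.** We write $\langle\cdot,\cdot\rangle$ for the scalar product and $|\nu|$ for the total mass of $\nu\ge0$. Products, ratios and powers of vectors are coordinatewise.

### 2.1 Models and losses

The state space $\mathcal S$ and the pair space $\mathcal X$ are finite, and $s_x$ is the state of the pair $x$. A **model** $M=(p,r)$ consists of a communicating kernel $p$ and mean rewards $r\in I^{\mathcal X}$. Rewards are of one of two kinds:

- **Gaussian** with unit variance, where $I=\mathbb R$ and $d(a,b)=(a-b)^2/2$;
- **Bernoulli**, where $I=(0,1)$ and $d(a,b)=\mathrm{kl}(a,b)$.

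The **divergence vector** from $M$ to $M'=(p',r')$ is
$$\mathrm{KL}_x(M\|M')=\mathrm{KL}(p(x)\|p'(x))+d(r(x),r'(x)).$$

We fix a closed convex set $\mathcal P$ of kernels. The ambient space $\mathcal M$ contains all models whose kernel is a communicating element of $\mathcal P$. It is the **unstructured space** if $\mathcal P$ contains all kernels, and a **fixed kernel space** if $\mathcal P$ is a singleton.

A vector $\nu\in\mathbb R_+^{\mathcal X}$ is an **invariant measure**, written $\nu\in\mathrm{Inv}(p)$, if $\sum_x\nu(x)p(s|x)=\sum_{x:s_x=s}\nu(x)$ for all $s$. We use the following standard facts (Puterman, 1994). The optimal gain is
$$g^*(M)=\max\{\langle\nu,r\rangle:\nu\in\mathrm{Inv}(p),\ |\nu|=1\}.$$
With $h^*$ the optimal bias, the **Bellman gaps** $\Delta(x)=g^*+h^*(s_x)-r(x)-p(x)h^*$ are non-negative. If $N_T(x)$ counts the plays of $x$ up to time $T$, the expected regret is $\mathbb E\langle N_T,\Delta\rangle+O(1)$.

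The **loss** of $\nu\in\mathrm{Inv}(p)$ is
$$\ell(\nu):=\langle\nu,\Delta\rangle=\langle\nu,g^*-r\rangle .$$
The set $\mathcal X_{\rm opt}(M)$ of **optimal pairs** is the union of the supports of the invariant measures with zero loss. The gaps vanish on it.

### 2.2 Minors and the lower bound

A **closed set** $\mathcal Z$ is the support of a non-zero invariant measure. Throughout, $\mathcal Y:=\mathcal X\setminus\mathcal Z$. The **minor** merges each communicating component of $\mathcal Z$ into one state. Let $\mathcal C(p,\mathcal Z)$ be the cone of vectors $\nu\in\mathbb R_+^{\mathcal Y}$ satisfying the navigation constraints
$$\sum_{x\in\mathcal Y}\nu(x)\big(p([s]\,|\,x)-\mathbf 1\{s_x\in[s]\}\big)=0\quad\text{for every state $[s]$ of the minor.}\tag{1}$$

Boone and Maillard (2025, Section 4.5) prove that $\mathcal C(p,\mathcal Z)$ is the set of restrictions to $\mathcal Y$ of the elements of $\mathrm{Inv}(p)$. They state this for the set of optimal pairs, and every closed set is the set of optimal pairs of the reward $\mathbf 1_{\mathcal Z}$. When $\mathcal Z=\mathcal X_{\rm opt}(M)$, the loss depends only on this restriction, and it is positive on $\mathcal C(p,\mathcal Z)\setminus\{0\}$.

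A model $M'\in\mathcal M$ is **confusing** for $M$, written $M'\in\mathrm{Cnf}(M)$, if
$$p\ll p',\qquad M'=M\text{ on }\mathcal X_{\rm opt}(M),\qquad g^*(M')>g^*(M).$$
The original definition asks instead that the two models share no optimal policy. The two definitions agree: under the first two conditions, an optimal policy of $M$ has the same recurrent classes and the same gain in $M'$.

With $\mathcal Z=\mathcal X_{\rm opt}(M)$, the lower bound is
$$K(M)=\inf\Big\{\ell(\mu):\ \mu\in\mathcal C(p,\mathcal Z),\ \ \langle\mu,\mathrm{KL}(M\|M')\rangle\ge1\ \text{ for all }M'\in\mathrm{Cnf}(M)\Big\}.\tag{LB}$$
A measure satisfying the constraints is **feasible**, and a minimizer is an **optimal exploration measure**.

### 2.3 Profiles

**Definition (Profile, realization).** A **profile** of a kernel $p$ is a pair $(\mathcal Z,\mu)$, where $\mathcal Z\ne\mathcal X$ is closed and $\mu\in\mathcal C(p,\mathcal Z)$ is positive on $\mathcal Y$. A model $M=(p,r)$ **realizes** the profile if $\mathcal X_{\rm opt}(M)=\mathcal Z$ and $\mu$ is an optimal exploration measure of $M$.

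## 3 Main ideas behind the converse

### 3.1 Prices: Losses are sums of divergences

Suppose that $\mu$ is feasible, and that some limits of confusing models have divergence vectors $k_j$ with $\langle\mu,k_j\rangle=1$. Suppose also that the loss is $\ell=\sum_j\lambda_j\langle\cdot,k_j\rangle$ with $\lambda\ge0$. Then every feasible measure costs at least $\sum_j\lambda_j$, which is the cost of $\mu$. So $\mu$ is optimal.

To realize $\mu$, we should therefore build the loss out of the divergences of the models that are hardest to reject. But which models are hardest to reject depends on the loss. This circularity calls for a fixed point.

### 3.2 Competition: A policy may charge others more than itself

Take Gaussian rewards and a known kernel. The least detectable way to make a policy with visit frequencies $\nu_j$ optimal is to raise the rewards in proportion to $\nu_j/\mu$. The divergence vector is then proportional to $\nu_j^2/\mu^2$. If this vector enters the loss, a policy with frequencies $\nu_i$ pays in proportion to
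$$\sum_x\nu_i(x)\,\nu_j(x)^2/\mu(x)^2 .$$
This expression is linear in one policy and quadratic in the other. Random transitions allow the two dependences to be tuned separately, and this is how arbitrary games appear.

## 4 A realization theorem

**Theorem 1 (Realization).** *Let $p\in\mathcal P$ be communicating. Every profile of $p$ is realized by a model $(p,r)\in\mathcal M$.*

*Conversely, if rewards are Gaussian or if $\mathcal M$ is unstructured, every optimal exploration measure is positive on all non-optimal pairs. In these spaces, the profiles are therefore exactly the pairs $(\mathcal X_{\rm opt}(M),\mu)$ with $\mathcal X_{\rm opt}(M)\neq\mathcal X$ and $\mu$ optimal for $M$.*

The stationary law of a fully supported policy is a positive invariant measure. This gives the following consequence.

**Corollary 2.** *Fix a closed set $\mathcal Z\neq\mathcal X$, a fully supported policy with stationary law $\mu_\pi$, and any rate $c>0$. For some reward, the optimal pairs are $\mathcal Z$ and $c\,\mu_\pi|_{\mathcal Y}$ is an optimal exploration measure.*

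**Outline of the section.** We fix a profile $(\mathcal Z,\mu)$. Section 4.1 describes the perturbations that $\mu$ cannot reject, in a way that does not depend on the reward. Section 4.2 finds a fixed point, Section 4.3 rules out a degenerate case, and Section 4.4 concludes.

### 4.1 Tests: Spending one unit of information

For $a\in I$ and $\beta\ge0$, let $U(a,\beta)$ be the unique $u\in I$ with $u\ge a$ and $d(a,u)=\beta$. This is the KL-UCB index (Cappé et al., 2013). It is jointly continuous, and strictly increasing in $\beta$.

A **test** is a triple $j=(p',\nu,\beta)$ such that:

- $p'\in\mathcal P$ agrees with $p$ on $\mathcal Z$;
- $\nu\in\mathcal C(p',\mathcal Z)$ and $|\nu|=1$;
- $\beta\in\mathbb R_+^{\mathcal Y}$, and the vector $k_j(x):=\beta(x)+\mathrm{KL}(p(x)\|p'(x))$ satisfies $\langle\mu,k_j\rangle\le1$.

Since $\mu>0$, the vectors $k_j$ are uniformly bounded. So $p'(s|x)$ is bounded away from zero wherever $p(s|x)>0$. It follows that $p'$ is communicating, that $j\mapsto k_j$ is continuous, and that the set of tests is compact. It contains $(p,\mu/|\mu|,0)$.

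The construction has two parameters, $g$ and $\bar t$.

- For Gaussian rewards, $g=0$ and $\bar t>0$ will be large.
- For Bernoulli rewards, $\bar t=\frac14\min_{\mathcal Y}\mu$ and $g\in[\frac12,1)$ will be close to $1$.

Let $\Sigma=\{\kappa\in\mathbb R_+^{\mathcal Y}:\langle\mu,\kappa\rangle=1\}$. To $(\kappa,t)\in\Sigma\times[0,\bar t]$ we associate the reward
$$r=g\ \text{ on }\mathcal Z,\qquad r=g-t\kappa\ \text{ on }\mathcal Y.\tag{2}$$
In the Bernoulli case $t\kappa\le\frac14$, so $r\in I^{\mathcal X}$ in both cases. The **value** of a test, and the largest value, are
$$\Phi_j(\kappa,t)=\sum_{x\in\mathcal Y}\nu(x)\,U(r(x),\beta(x))-g,\qquad F(\kappa,t)=\max_j\Phi_j(\kappa,t).$$
We call the maximizers **best tests**. A best test has $k_j\in\Sigma$, since otherwise $\beta$ could be increased.

Put $c=1/(2|\mu|)$. By considering the test $(p,\nu,c\mathbf 1)$, we see that
$$F(\kappa,t)>0\quad\text{if } t\langle\nu,\kappa\rangle=0\text{ for some }\nu\in\mathcal C(p,\mathcal Z)\text{ with }|\nu|=1.\tag{3}$$

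### 4.2 A fixed point

**Lemma 3.** *There is $(\kappa,t)\in\Sigma\times[0,\bar t]$ such that $\kappa$ is a convex combination of the vectors $k_j$ of the best tests at $(\kappa,t)$, and*

*(a) either $F(\kappa,t)=0$;*

*(b) or $F(\kappa,t)>0$ and $t=\bar t$.*

*Proof.* Consider the correspondence
$$(\kappa,t)\longmapsto\mathrm{conv}\{k_j:j\text{ is best at }(\kappa,t)\}\times\big\{\min(\bar t,\max(0,t+F(\kappa,t)))\big\}.$$
The set of tests is compact and does not depend on $(\kappa,t)$, and $\Phi$ is jointly continuous. By Berge's theorem, $F$ is continuous and the set of best tests is upper hemicontinuous. So the correspondence is upper hemicontinuous, with non-empty compact convex values in $\Sigma\times[0,\bar t]$. Kakutani's theorem gives a fixed point.

If $F<0$ there, then $t=0$, which contradicts (3). If $F>0$, then $t=\bar t$. ∎

### 4.3 Ruling out the boundary

In case (b), a best test would spend its information on pairs that it almost never visits. We show that it could then be improved.

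**Lemma 4.** *Case (b) is impossible if $\bar t$ is large enough (Gaussian rewards), or if $g$ is close enough to $1$ (Bernoulli rewards).*

*Proof.* Suppose that (b) holds along a sequence of parameters with $\bar t_n\to\infty$, respectively $g_n\to1$. Let $\rho_n=\bar t_n\kappa_n$, and let $r_n$ be the reward (2).

By Carathéodory's theorem, $\kappa_n$ is a convex combination of at most $|\mathcal Y|$ vectors $k_j$. So some best test $(p_n,\nu_n,\beta_n)$ has a vector $k_n$ with
$$k_n\le|\mathcal Y|\,\rho_n/\bar t_n.\tag{4}$$
Pass to a subsequence along which $\nu_n\to\nu$, and let $C$ be the support of $\nu$. Write $U_n(x)=U(r_n(x),\beta_n(x))$.

**(STEP 1)** *We have $k_n\to0$ on $C$.*

For Gaussian rewards, $F>0$ reads
$$\langle\nu_n,\rho_n\rangle<\langle\nu_n,\sqrt{2\beta_n}\rangle.\tag{5}$$
The right side is bounded, so $\rho_n$ is bounded on $C$, and (4) gives the claim.

For Bernoulli rewards, $F>0$ reads $\langle\nu_n,1-U_n\rangle<1-g_n$, so $U_n\to1$ on $C$. Now $\beta_n$ is bounded, and
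$$\beta_n=\mathrm{kl}(r_n,U_n)\ge(1-r_n)\log\tfrac1{1-U_n}-\log2 .$$
Hence $r_n\to1$ and $\rho_n\to0$ on $C$. Again (4) gives the claim.

**(STEP 2)** *A competing test.*

By Pinsker's inequality, $p_n(x)\to p(x)$ for $x\in C$. Outside $C$, we have $\nu_n\to0$. Passing to the limit in (1) gives $\nu\in\mathcal C(p,\mathcal Z)$. Since $\beta_n\to0$ on $C$, the triple
$$j'_n=\big(p,\ \nu,\ (\beta_n+c)\mathbf 1_C\big)$$
is a test for large $n$.

**(STEP 3)** *The competing test is strictly better.*

For Gaussian rewards, the right side of (5) tends to $0$. So the value of the best test tends to $0$, and $\rho_n\to0$ on $C$. The value of $j_n'$ therefore tends to $\sqrt{2c}>0$.

For Bernoulli rewards, replacing $u$ by $1-e^{-c}(1-u)$ increases $\mathrm{kl}(a,u)$ by at most $c$. Hence $1-U(a,\beta+c)\le e^{-c}(1-U(a,\beta))$. Since $\nu\le(1+o(1))\nu_n$, we get for large $n$
$$\big\langle\nu,1-U(r_n,\beta_n+c)\big\rangle\le e^{-c}(1+o(1))\langle\nu_n,1-U_n\rangle<\langle\nu_n,1-U_n\rangle .$$
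The last inequality is strict because $U_n<1$.

In both cases $j'_n$ has a larger value than a best test, a contradiction. ∎

### 4.4 Proof of Theorem 1

Choose the parameters by Lemma 4 and $(\kappa,t)$ by Lemma 3, so that $F(\kappa,t)=0$. Let $M=(p,r)$, with $r$ given by (2).

*The optimal pairs are $\mathcal Z$.* We have $r\le g$, with equality on the closed set $\mathcal Z$. So $g^*(M)=g$, all pairs of $\mathcal Z$ are optimal, and $\ell(\nu)=t\langle\nu|_{\mathcal Y},\kappa\rangle$ for $\nu\in\mathrm{Inv}(p)$. By (3), this loss is positive as soon as $\nu$ charges $\mathcal Y$.

*The measure $\mu$ is feasible.* Suppose that a confusing model $M'=(p',r')$ has $\langle\mu,\mathrm{KL}(M\|M')\rangle<1$. Since $g^*(M')>g$ and $r'=g$ on $\mathcal Z$, some $\nu\in\mathcal C(p',\mathcal Z)$ with $|\nu|=1$ has $\langle\nu,r'\rangle>g$. Set $\beta=d(r,r')$, so that $r'\le U(r,\beta)$. Then $(p',\nu,\beta)$ is a test with positive value, which contradicts $F=0$.

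*The measure $\mu$ is optimal.* Let $j=(p',\nu,\beta)$ be a best test and let $\varepsilon>0$. Consider the model with kernel $p'$ and with rewards $g$ on $\mathcal Z$ and $U(r,\beta+\varepsilon)$ on $\mathcal Y$. The test $j$ has value $0$, and $\nu$ extends to an invariant measure of $p'$. So this model has optimal gain above $g$, and is confusing. Its divergence vector on $\mathcal Y$ is $k_j+\varepsilon$.

Letting $\varepsilon\to0$, every feasible $\mu'$ satisfies $\langle\mu',k_j\rangle\ge1$. Averaging over best tests gives $\langle\mu',\kappa\rangle\ge1$. Hence $\ell(\mu')\ge t=\ell(\mu)$.

*The converse.* Let $M$ be any model and let $x$ be a non-optimal pair. It is enough to find a confusing model that differs from $M$ only at $x$. Take $\nu\in\mathrm{Inv}(p)$ with $\nu(x)>0$.

With Gaussian rewards, raise $r(x)$ until the average reward under $\nu$ exceeds $g^*(M)$. In the unstructured space, give $x$ a mean $r'>g^*(M)$ and the transition law $\varepsilon p(x)+(1-\varepsilon)\delta_{s_x}$. Dividing $\nu(x)$ by $\varepsilon$ gives an invariant measure of the new kernel, and its average reward tends to $r'$ as $\varepsilon\to0$. ∎

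**Remark.** The proof gives $K(M)=t\le\bar t$. For Bernoulli rewards, $\bar t$ may be replaced by any smaller positive number. So every profile is also realized by models with arbitrarily small regret constants.

## 5 Fixed kernels: Realizations are Nash equilibria

In Sections 5 to 7, rewards are Gaussian and $\mathcal P=\{p\}$.

Two rewards are **equivalent** if their difference has the form $x\mapsto c+p(x)\phi-\phi(s_x)$, which is potential-based shaping (Ng et al., 1999). This holds if and only if they have the same loss on $\mathrm{Inv}(p)$. Indeed, $\mathrm{Inv}(p)$ contains a positive vector, so its orthogonal complement consists exactly of the vectors $x\mapsto p(x)\phi-\phi(s_x)$.

Fix a profile $(\mathcal Z,\mu)$. Let $\nu_1,\dots,\nu_m$ be non-zero generators of $\mathcal C(p,\mathcal Z)$. For instance, one may take the non-zero restrictions to $\mathcal Y$ of the stationary laws of the recurrent classes of deterministic policies. Define
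$$b_i=\sqrt{2\langle\nu_i^2,1/\mu\rangle},\qquad u_i=\frac{\nu_i}{b_i},\qquad k_i=\frac{2u_i^2}{\mu^2},\qquad A_{ij}=\langle u_i,k_j\rangle.\tag{6}$$
Note that $\langle\mu,k_i\rangle=1$.

We view $A$ as the cost matrix of a symmetric two-player game, the **exploration game**. A probability vector $q$ is a (symmetric Nash) **equilibrium** if it is supported on the minimizers of $i\mapsto(Aq)_i$. Its cost $v(q)=q^\top Aq$ is positive, because $A\ge0$ has a positive diagonal.

**Theorem 5 (Exploration game).** *A reward realizes $(\mathcal Z,\mu)$ if and only if it is equivalent to*
$$r_q=0\ \text{ on }\mathcal Z,\qquad r_q=-\frac1{v(q)}\sum_jq_jk_j\ \text{ on }\mathcal Y,$$
*for some equilibrium $q$ of $A$. In that case,*
$$\ell(\nu_i)=b_i\,\frac{(Aq)_i}{v(q)}\qquad\text{and}\qquad K(M)=\frac1{v(q)}.$$

We first write the information constraints explicitly. The computation is the usual one for Gaussian linear bandits (Lattimore and Szepesvári, 2017).

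**Lemma 6.** *Suppose that $\mathcal X_{\rm opt}(M)=\mathcal Z$. A measure $\mu'\in\mathcal C(p,\mathcal Z)$ is feasible if and only if $\mu'>0$ and*
$$f_i(\mu'):=2\langle u_i^2,1/\mu'\rangle\le\ell(u_i)^2\quad\text{for all }i.\tag{7}$$

*Proof.* Positivity was shown in Section 4.4. The reward $r+\delta$ is confusing exactly when $\delta$ vanishes on $\mathcal Z$ and $\langle u_i,\delta\rangle>\ell(u_i)$ for some $i$. By Cauchy–Schwarz, the infimum of $\frac12\langle\mu',\delta^2\rangle$ over the $i$-th half-space is $\ell(u_i)^2/f_i(\mu')$. ∎

*Proof of Theorem 5.* The optimal pairs depend on the reward only through its loss. By Lemma 6, so does (LB). Equivalent rewards therefore realize the same profiles.

Suppose that $\mathcal X_{\rm opt}(M)=\mathcal Z$. Let $W$ be the linear space of solutions of (1). Then (LB) minimizes a linear function over the positive vectors of $W$, under the smooth convex constraints (7). Large multiples of $\mu$ satisfy these constraints strictly, so the Karush–Kuhn–Tucker conditions are necessary and sufficient.

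We have $f_i(\mu)=1$ and $\nabla f_i(\mu)=-k_i$. So $\mu$ is optimal if and only if there is $\lambda\in\mathbb R_+^m$ such that
$$\ell=\sum_j\lambda_j\langle\cdot,k_j\rangle\ \text{ on }W,\qquad\ell(u_i)\ge1\ \text{ for all } i,\qquad\ell(u_i)=1\ \text{ if }\lambda_i>0.\tag{8}$$

If (8) holds, then $\ell(u_i)=(A\lambda)_i$ and $\lambda\neq0$. So $q=\lambda/|\lambda|$ is an equilibrium with cost $1/|\lambda|$, and $r$ has the same loss as $r_q$.

Conversely, let $q$ be an equilibrium. The reward $r_q$ has optimal gain $0$, and $\ell(u_i)=(Aq)_i/v(q)\ge1$. So its optimal pairs are $\mathcal Z$, and (8) holds with $\lambda=q/v(q)$.

Finally, $K(M)=\ell(\mu)=|\lambda|=1/v(q)$. ∎

## 6 Computational intractability of realization

The matrix (6) has a special form, so one could hope that its equilibria are unique or easy to find. We show that they are as general as those of any symmetric game.

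### 6.1 Stars: The game of uniform exploration

A **star** has one hub and several leaves. At the hub, one action loops, and this pair forms $\mathcal Z$. Every other hub action $a$ leads to the leaf $y$ with probability $P_{ay}$, where $P_y:=\sum_aP_{ay}>0$. Each leaf has a single action, which returns to the hub with probability $1/L_y$ and otherwise stays.

The cone $\mathcal C(p,\mathcal Z)$ is generated by the vectors $\nu_a=e_a+\sum_yL_yP_{ay}e_y$. When the loop is the only optimal pair, $\ell(\nu_a)$ is the Bellman gap $\Delta(a)$.

The **uniform profile** is given by $\mu=\sum_a\nu_a$. It plays every non-optimal hub action equally often. Put
$$V_a=1+\sum_y\frac{L_yP_{ay}^2}{P_y},\qquad B_{aa'}=\mathbf 1\{a=a'\}+\sum_y\frac{L_yP_{ay}P_{a'y}^2}{P_y^2}.\tag{9}$$
The star is **balanced** if $V_a$ does not depend on $a$. In that case all the $b_a$ in (6) equal $b=\sqrt{2V_a}$, and $A=2B/b^3$. By Theorem 5, the realizations of the uniform profile correspond to the equilibria $q$ of $B$, with
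$$\Delta(a)=b\,\frac{(Bq)_a}{q^\top Bq},\qquad K(M)=\sum_a\Delta(a).\tag{10}$$

### 6.2 Universality: Every symmetric game occurs

**Theorem 7 (Universality).** *Let $G$ be an $m\times m$ cost matrix. There is a balanced star with $3m^2$ leaves and non-optimal hub actions $(i,\sigma)\in[m]\times\{\pm1\}$ with the following property. The equilibria of its exploration game are exactly the vectors $q(i,\sigma)=z_i/2$, where $z$ is an equilibrium of $G$. The corresponding gaps are*
$$\Delta(i,\sigma)=b+c(z)\big((Gz)_i-z^\top Gz\big),\qquad c(z)>0.\tag{11}$$
*If $G$ is rational, the star is rational and computable in polynomial time.*

*Proof.* **(STEP 1)** *Normalization.*

Adding a constant to a column of $G$, or multiplying $G$ by a positive number, changes neither the equilibria nor the form of (11). So we may assume that the columns of $G$ sum to zero and that $|G_{ij}|\le\frac18$. Set
$$\eta=\frac1{48m},\qquad\eta'=2\eta+\eta^2,\qquad\theta=m\eta'+\frac1{16}\le\frac18,\qquad D_{ij}=\frac12+G_{ij}-\theta\,\mathbf 1\{i=j\}.$$
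The entries of $D$ lie in $[\frac14,\frac58]$, and all its columns have the same sum $D_0=m/2-\theta$.

**(STEP 2)** *The star.*

Let
$$w_i^l=1+\eta\,\mathbf 1\{i=l\},\qquad\tau=\frac1{3m(m+\eta)},\qquad L=\frac{16(m+\eta)^2}{\tau\eta}.$$
The leaves are the triples $(l,h,e)\in[m]^2\times\{-1,0,1\}$. Define
$$P_{(i,\sigma),(l,h,e)}=\tau\big(w_i^l+e\sigma\mathbf 1\{i=h\}\big),\qquad L_{(l,h,\pm1)}=LD_{lh},\qquad L_{(l,h,0)}=2L(1-D_{lh}).$$
The entries of $P$ are non-negative, and its rows sum to $3m\tau(m+\eta)=1$. Every leaf has $P_y=2\tau(m+\eta)$ and $L_y\ge1$.

For fixed $(l,h)$, the weights $L_{(l,h,e)}/(2L)$ define a law on $e$ with
$$\mathbb E e=\mathbb E e^3=0,\qquad\mathbb E e^2=D_{lh}.$$
Hence
$$V_{(i,\sigma)}=1+\frac{2L\tau^2}{P_y}\sum_{l,h}\Big((w_i^l)^2+D_{lh}\mathbf 1\{i=h\}\Big)=1+\frac{2L\tau^2}{P_y}\big(m(m+\eta')+D_0\big),$$
and the star is balanced.

**(STEP 3)** *The game.*

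Let $a=(i,\sigma)$ and $a'=(j,\sigma')$. We have $2L\tau^3/P_y^2=8/\eta$, so the same moments give
$$B_{aa'}=\mathbf 1\{a=a'\}+\frac8\eta\sum_{l,h}\Big(w_i^l(w_j^l)^2+D_{lh}w_i^l\mathbf 1\{j=h\}+2\sigma\sigma'D_{lh}w_j^l\mathbf 1\{i=j=h\}\Big).$$
The three terms sum respectively to
$$m(m+\eta+\eta')+m\eta\eta'\mathbf 1\{i=j\},\qquad D_0+\eta D_{ij},\qquad2\sigma\sigma'(D_0+\eta D_{ii})\mathbf 1\{i=j\}.$$
Also, $\mathbf 1\{a=a'\}=\frac12(1+\sigma\sigma')\mathbf 1\{i=j\}$.

The multiples of $\mathbf 1\{i=j\}$ that do not involve $\sigma\sigma'$ add up to $\frac12+8m\eta'=8\theta$. They cancel the correction $-8\theta$ contained in $8D_{ij}$. Therefore
$$B_{aa'}=c_0+8G_{ij}+c_i\,\sigma\sigma'\,\mathbf 1\{i=j\},$$
with a constant $c_0$ and positive numbers $c_1,\dots,c_m$.

**(STEP 4)** *The equilibria.*

For a probability vector $q$, let $z_i=q(i,1)+q(i,-1)$. Then
$$(Bq)_{(i,\sigma)}=c_0+8(Gz)_i+c_i\big(q(i,\sigma)-q(i,-\sigma)\big).$$
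If $q(i,\sigma)>q(i,-\sigma)$, then $(i,\sigma)$ is in the support of $q$ and costs strictly more than $(i,-\sigma)$. So every equilibrium is evenly split.

An evenly split $q$ is an equilibrium of $B$ exactly when $z$ is an equilibrium of $G$. Formula (11) then follows from (10). ∎

### 6.3 `UNIFORM-REALIZATION` is PPAD-complete

On a balanced star, $r_q$ is a positive multiple of $-\sum_aq_a\nu_a^2/\mu^2$. This vector is rational when the star and $q$ are rational. So the following problem always has a solution.

> `UNIFORM-REALIZATION`: *Given a rational balanced star, find a rational reward vector of which some positive multiple realizes the uniform profile.*

We use two published results.

- Finding a symmetric equilibrium of a rational symmetric two-player game is PPAD-complete (Chen et al., 2009; see Papadimitriou, 2007, for the symmetric version).
- From a CNF formula, one can build in polynomial time a symmetric game whose equilibria are all symmetric. There is one for each satisfying assignment, and exactly one more (Conitzer and Sandholm, 2008).

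**Corollary 8.** *`UNIFORM-REALIZATION` is PPAD-complete. Deciding whether the uniform profile has only one realization up to equivalence is coNP-hard. For every $m$, some star with $3m^2+1$ states has exactly $2^m-1$ realizations of its uniform profile, up to equivalence.*

*Proof.* Any rational equilibrium of $B$ gives a solution, which proves membership.

For hardness, take a solution for the star built from $G$. It determines the gaps up to a positive factor. By (11), the set $T$ of indices with the smallest gap is the set of best responses to some equilibrium of $G$. So there is a probability vector supported on $T$ to which all the elements of $T$ are best responses. Finding one is a linear program, and any such vector is an equilibrium.

If two equilibria of $G$ give equivalent rewards, they have the same set $T$. All their convex combinations are then equilibria. So when $G$ has finitely many equilibria, they are in bijection with the realizations up to equivalence. The Conitzer–Sandholm games give the second claim.

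For the third, take $G=-\mathrm{Id}$. Its equilibria are the uniform laws on the non-empty subsets of $[m]$. ∎

**Discussion.** Boone and Maillard (2025, Section 5) show that the forward problem (LB) is hard for certain discrete spaces of models. The hardness found here has a different source. On a star, Lemma 6 makes (LB) an explicit convex program, with one variable and one constraint per non-optimal hub action. It is the inverse problem that is hard.

## 7 Instantiation in two examples

### 7.1 Example: Minors with a single state

Suppose that the minor has one state, as in bandits and ergodic MDPs. Then $\mathcal C(p,\mathcal Z)=\mathbb R_+^{\mathcal Y}$, and $A$ is diagonal with entries $(2\mu(x))^{-1/2}$. Its only equilibrium is $q\propto\sqrt\mu$. Theorem 5 gives
$$\Delta(x)=\sqrt{2/\mu(x)},\qquad K(M)=\sum_{x\in\mathcal Y}\frac2{\Delta(x)}.$$
This is the Lai–Robbins formula read backwards. Here, two pairs that are explored equally often have the same gap.

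### 7.2 Example: Equal exploration of very unequal actions

With navigation constraints, this last property fails by an arbitrary factor.

**Proposition 9.** *For every integer $n\ge5$, there is a balanced star with two groups of hub actions whose uniform profile has the following three realizations.*

1. *Both groups have gap $b$.*
2. *The first group has gap $b$, and the second has gap at least $b(n-1)/3$.*
3. *The same holds with the groups exchanged.*

*Moreover, every reward close enough to the first one shares its optimal exploration measures with two rewards that rank the groups in opposite orders.*

*Proof.* Let $N=n^3$ and $\alpha=1-1/n$. Index both the actions and the leaves by $\{0,1\}\times[N]$, and take $L_y=N$. The action $(h,i)$ leads to the leaf $(h,i)$ with probability $1/n$, and to each leaf $(1-h,j)$ with probability $\alpha/N$. Then $P_y=1$, the star is balanced, and (9) gives
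$$B_{(h,i),(h,j)}=2\cdot\mathbf 1\{i=j\}+\frac{\alpha^3}N,\qquad B_{(h,i),(1-h,j)}=\frac{n-1+\alpha^2/n}N .$$

The uniform law on all actions is an equilibrium. Against the uniform law on one group, the actions of that group have a common cost of at most $3/N$, and the others cost at least $(n-1)/N$. So these two laws are equilibria as well, and (10) gives the gaps.

For the first reward, all the multipliers in (8) are positive. The Lagrangian is then strictly convex, so $\mu$ is the only optimal measure. Nearby rewards have the same optimal pair, and the right sides of (7) change by factors close to $1$. By homogeneity and compactness, their optimal measures $\mu'$ are close to $\mu$.

Restrict the game of $\mu'$ to one group, and take an equilibrium of the restricted game. It is close to the uniform law on that group, which is the only restricted equilibrium at $\mu$. The other group remains strictly more costly, so it is an equilibrium of the whole game. By Theorem 5, its gaps are close to those in (2) or (3). ∎

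The regret constants of the first two realizations differ by a factor of at least $(n+2)/6$.

## 8 The behaviors of asymptotically optimal learners

A learner is **asymptotically optimal** if its regret is at most $K(M)\log T+o(\log T)$, for every $M\in\mathcal M$ and every initial state. Boone (2025) constructs such a learner for bounded rewards, under mild conditions on the ambient space. We do not use that construction. A controller is **blind** if its actions do not depend on the observed rewards.

We return to the general spaces of Section 2.

**Theorem 10.** *Let $\Lambda$ be an asymptotically optimal learner on $\mathcal M$.*

*(1) On every $M\in\mathcal M$, we have $N_T(x)/\log T\to\infty$ in probability for each optimal pair $x$. On the other pairs, the distance from $N_T/\log T$ to the set of optimal exploration measures tends to zero in probability.*

*(2) For every profile $(\mathcal Z,\mu)$ of a kernel $p\in\mathcal P$, there is a blind controller $\mathcal B$ under which, almost surely, $N_T/\log T$ tends to $\mu$ on $\mathcal Y$ and to $\infty$ on $\mathcal Z$. Let $\mathcal R$ be a non-empty finite set of realizations of the profile, and let $\varepsilon>0$. There is an asymptotically optimal learner $\Lambda'$ such that, on every $M\in\mathcal R$, the laws of the infinite state-action trajectory under $\Lambda'$ and under $\mathcal B$ are within $\varepsilon$ in total variation.*

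The proof is in Appendix A.

**Discussion.** By Theorem 1, a set $\mathcal R$ always exists. An observer who sees only states and actions therefore cannot rule out asymptotic optimality, whichever profile is displayed. The trajectory of $\mathcal B$ has the same law on all the models of $\mathcal R$. So under $\Lambda'$, any two of these models are within $2\varepsilon$ in total variation. In Proposition 9, such an observer cannot tell which group of actions is far worse than the other, even from an infinite trajectory.

## 9 Conclusion, future work and conjectures

Closedness, navigation and positivity are the only restrictions on optimal exploration that hold for all rewards, in the Gaussian and in the unstructured spaces. With a known kernel and Gaussian rewards, the rewards that justify a given exploration are described by a symmetric game, and that game can be arbitrary.

**Unknown kernels.** Theorem 1 holds with unknown kernels and with Bernoulli rewards. The description of all realizations and the hardness results are proved only for Gaussian fixed kernel spaces. In the other spaces, shaping is no longer a symmetry of (LB). We conjecture that approximate realization remains PPAD-hard in the unstructured Gaussian space.

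**Structured rewards.** We let the mean rewards vary freely from pair to pair. If they depend only on the state, or on a few features, there are fewer parameters and further restrictions should appear. Describing them would give behavioral tests of asymptotic optimality.

## Appendix A. Proof of Theorem 10

### A.1 Visit counts approach optimal exploration measures

This part gives versions in probability of the three constraints that Boone and Maillard prove in expectation. Step 3 combines their inevitability argument with the change of measure of Lai and Robbins (1985). Let $\mathcal Z=\mathcal X_{\rm opt}(M)$ and $\mu_T=N_T|_{\mathcal Y}/\log T$.

**(STEP 1)** *Tightness.*

Choose $c>0$ such that $\ell(\nu)\ge c|\nu|$ on $\mathcal C(p,\mathcal Z)$. The reward $r+c\mathbf 1_{\mathcal Y}$ still has optimal gain $g^*$. So its optimal bias $h$ satisfies
$$r(x)+p(x)h-h(s_x)\le g^*-c\,\mathbf 1\{x\in\mathcal Y\}.\tag{12}$$
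A model that equals $M$ on $\mathcal Z$, and has small enough divergences on $\mathcal Y$, satisfies (12) with $c=0$. It is therefore not confusing. Hence large multiples of a positive invariant measure are feasible, and $K(M)<\infty$. This holds for every model, so $\Lambda$ has logarithmic regret on all of $\mathcal M$.

Summing (12) along the trajectory shows that $c\,\mathbb E N_T(\mathcal Y)$ is at most the regret plus $O(1)$. So $\mathbb E|\mu_T|$ is bounded.

**(STEP 2)** *Navigation.*

Playing a pair of $\mathcal Z$ does not change the state of the minor. So the left side of (1), evaluated at $N_T|_{\mathcal Y}$, is a bounded telescoping sum plus a martingale whose increments occur only on $\mathcal Y$. This martingale has variance $O(\log T)$. Hence every limit in law of $\mu_T$ lies in $\mathcal C(p,\mathcal Z)$.

**(STEP 3)** *Information.*

Let $M'\in\mathcal M$ satisfy $p\ll p'$ and $g^*(M')>g^*(M)$. For $\eta\in(0,\frac12)$, we claim that
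$$\mathbb P_M(E_T)\to0,\qquad\text{where }E_T=\big\{\langle N_T,\mathrm{KL}(M\|M')\rangle\le(1-2\eta)\log T\big\}.\tag{13}$$

Let $\mathcal D$ be the set of pairs where the two models differ, and let $\Delta'$ be the gaps of $M'$. An optimal invariant measure of $M'$ must charge $\mathcal D$, since otherwise it would earn $g^*(M')$ in $M$. So, under $p'$, the reward $-\Delta'-\mathbf 1_{\mathcal D}$ has a negative optimal gain $-c'$. Its bias $\phi$ satisfies
$$\Delta'(x)+\mathbf 1\{x\in\mathcal D\}\ge c'+p'(x)\phi-\phi(s_x).$$
Sum this along the trajectory and apply Azuma's inequality. Under $M'$, outside an event of exponentially small probability,
$$\langle N_T,\Delta'\rangle+N_T(\mathcal D)\ge c'T/2 .$$
On $E_T$ we have $N_T(\mathcal D)\le C\log T$ for a constant $C$. Markov's inequality therefore gives $\mathbb P_{M'}(E_T)=O(\log T/T)$.

Let $L_T$ be the log-likelihood ratio of $M$ to $M'$. Under $M$, the process $L_T-\langle N_T,\mathrm{KL}(M\|M')\rangle$ is a martingale. Its increments have bounded variance and occur only on $\mathcal D$. Stopping it after $\lceil C\log T\rceil$ visits to $\mathcal D$, Doob's inequality gives
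$$\mathbb P_M\big(E_T,\ L_T>(1-\eta)\log T\big)=O(1/\log T).$$
On the other hand,
$$\mathbb P_M\big(E_T,\ L_T\le(1-\eta)\log T\big)\le T^{1-\eta}\,\mathbb P_{M'}(E_T)\to0 .$$
This proves (13).

**(STEP 4)** *Conclusion.*

Raising the mean of an optimal pair $x$ increases the optimal gain, at an arbitrarily small divergence. So (13) gives $N_T(x)/\log T\to\infty$ in probability.

Now let $\mu$ be a limit in law of $\mu_T$. Apply (13) to countably many confusing models whose divergence vectors are dense among those of $\mathrm{Cnf}(M)$. With Step 2, this shows that $\mu$ is almost surely feasible, so $\ell(\mu)\ge K(M)$. Fatou's lemma gives $\mathbb E\ell(\mu)\le K(M)$. Hence $\mu$ is almost surely optimal, and tightness yields part (1). ∎

### A.2 A blind controller passes for an optimal learner

The learner explores, checks its data, and then commits, as in Agrawal et al. (1989) and Graves and Lai (1997). Here the schedule is fixed in advance.

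**(STEP 1)** *The controller $\mathcal B$.*

Write $\mu=\sum_i\alpha_i\pi_i|_{\mathcal Y}$, where $\alpha_i>0$ and $\pi_i$ is the stationary law of a recurrent class of a deterministic policy. Each component of $\mathcal Z$ is also a recurrent class, for the policy that plays uniformly in $\mathcal Z$.

To **run** a class for $m$ steps, play uniformly until the class is reached, then follow its policy for $m$ steps. Round $n$ of $\mathcal B$ has three phases:

1. run each class $\pi_i$ for $\lceil(2n-1)\alpha_i\rceil$ steps;
2. run each component of $\mathcal Z$ for $n^3$ steps;
3. keep the last policy for $\lceil e^{n^2}\rceil$ more steps.

Let $m_n(x)$ count the plays of $x$ in phases 1 and 2 of the first $n$ rounds. Travel times have exponential tails. Under $p$, the Poisson equation and Azuma's inequality show that the counts of a run of length $m$ are within $m^{3/4}$ of $m$ times the stationary law, except with probability $O(e^{-c\sqrt m})$. By Borel–Cantelli, almost surely,
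$$m_n/n^2\to\mu\ \text{ on }\mathcal Y,\qquad m_n/n^3\to\infty\ \text{ on }\mathcal Z.$$
During round $n$ we have $\log T\sim n^2$. This proves the claim about $\mathcal B$.

**(STEP 2)** *The learner $\Lambda'$.*

Given tolerances $\varepsilon_n\to0$ and $M\in\mathcal R$, let $H_n(M)$ be the following event. It depends on the observations counted by $m_n$.

- The counts satisfy $m_n\ge(1-\varepsilon_n)n^2\mu$ on $\mathcal Y$ and $m_n\ge n^3$ on $\mathcal Z$.
- No observed transition is impossible under $p$.
- All empirical transition probabilities and mean rewards are within $\varepsilon_n$ of those of $M$.

By Step 1, the law of large numbers and Egorov's theorem, we can choose $(\varepsilon_n)$ and $n_0$ with the following property. For each $M\in\mathcal R$ and each initial state, the events $H_n(M)$, $n\ge n_0$, all hold under $\mathcal B$ with probability at least $1-\varepsilon$.

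The learner $\Lambda'$ follows $\mathcal B$. Before phase 3 of each round $n\ge n_0$, it checks that $H_n(M)$ holds for some $M\in\mathcal R$. At the first failure, it starts $\Lambda$ afresh and follows it forever. The bound in total variation follows by coupling. It remains to bound the regret, which we measure by the sum of the gaps.

**(STEP 3)** *Regret on $M\in\mathcal R$.*

Let $n_*\le\infty$ be the round of the failure. Given the past, round $n$ of $\mathcal B$ has expected regret $(2n-1)K(M)+O(1)$. At most $\lceil\sqrt{\log T}\,\rceil$ rounds begin by time $T$. So the regret is at most
$$\sum_{n\le\lceil\sqrt{\log T}\rceil}\mathbb P(n_*\ge n)\big((2n-1)K(M)+O(1)\big)+\mathbb P(n_*<\infty)\big(K(M)+o(1)\big)\log T .$$
Since $\mathbb P(n_*\ge n)\to\mathbb P(n_*=\infty)$, this is $(K(M)+o(1))\log T$.

**(STEP 4)** *Regret on $M'\notin\mathcal R$.*

It is enough to show that the expected regret before the failure is finite. Fix $M\in\mathcal R$. Let $J=\infty$ if $M'\ne M$ on $\mathcal Z$, and let $J=\langle\mu,\mathrm{KL}(M\|M')\rangle\in(0,\infty]$ otherwise. We claim that, under $\mathcal B$, for every $J'<J$ and all large $n$,
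$$\mathbb P_{M'}(H_n(M))\le e^{-J'n^2}.\tag{14}$$

If $p\not\ll p'$, the event has probability zero for large $n$. Otherwise, consider the likelihood ratio of $M$ to $M'$ over the observations counted by $m_n$. It is a stopped non-negative supermartingale under $M'$, so its mean is at most $1$. On $H_n(M)$, its logarithm is
$$\sum_{x:\,M'\neq M\text{ at }x}m_n(x)\big(\mathrm{KL}_x(M\|M')+O(\varepsilon_n)\big),$$
which is at least $J'n^2$ for large $n$. Markov's inequality gives (14).

Given the past, phases 1 and 2 of round $n$ have expected regret $O(n^3)$. For $n>n_0$, they are played only if the check of round $n-1$ passed. Since $J>0$ for each $M\in\mathcal R$, their total contribution is finite by (14).

For phase 3 on the event $H_n(M)$, there are two cases.

- Suppose that $M'=M$ on $\mathcal Z$ and $g^*(M')=g^*(M)$. Then the pairs of $\mathcal Z$ are optimal in $M'$, and the phase costs nothing.
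- Otherwise $J>1$. Indeed, either $J=\infty$ or $M'$ is confusing for $M$. In the latter case, $(1-t)M'+tM\in\mathcal M$ is also confusing for small $t>0$, by continuity of the optimal gain. Feasibility of $\mu$ and convexity of the divergence then give $(1-t)J\ge1$. The phase costs $O(e^{n^2})$, which is summable against (14) with $J'>1$.

So the regret of $\Lambda'$ on $M'$ is at most $O(1)$ plus that of $\Lambda$ from the worst initial state. Hence $\Lambda'$ is asymptotically optimal. ∎
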